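# A Short Proof of the Sparsity Principle for Partially Observable Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In partially observable causal representation learning, each observation depends on a varying subset of the latent variables. Xu et al. (2024) showed that a sparsity constraint identifies these variables up to permutation and scaling. Their main theorem treats piecewise linear mixing of Gaussian variables, and a companion theorem treats linear mixing. We prove both from two short lemmas. The first shows that a sparse encoding maps coordinate subspaces onto coordinate subspaces, and therefore axes onto axes. The second shows that an injective continuous piecewise linear map between standard Gaussians cannot increase any distance and preserves the mean distance, so it is an isometry. The proofs use only linear algebra and elementary analysis.

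## 1. Introduction

Causal representation learning asks when latent causal variables can be recovered from unstructured measurements (Schölkopf et al., 2021). Xu et al. (2024) study this question when an unknown mask hides some of the variables in each sample. Their main result, Theorem 3.4, concerns piecewise linear mixing. It says that a representation recovers the masked variables if it reconstructs the data, is at least as sparse as the ground truth, and is Gaussian given the mask.

The original proof uses ten auxiliary results, two of them imported from Kivva et al. (2022). It shows that degenerate Gaussians are determined by their restrictions to a ball, and deduces an affine relation in distribution for each mask. It then upgrades this to a pointwise relation and glues the resulting affine maps by induction. Finally, it extracts a permutation from the expansion of a determinant and applies the sparsity constraint. The later treatment by Xu et al. (2026), which does not need the samples to be grouped by mask, also passes through local uniqueness of distributions and a global affine map.

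Here we work with the change of representation pointwise from the start. Our contributions are as follows:

- We replace the gluing and the determinant argument by a dimension count and an intersection of subspaces (Lemma A.1). This alone gives the linear theorem.
- We replace all the Gaussian identifiability results, including the imported ones, by one argument about distances (Lemma A.2). Degenerate covariances need only a choice of coordinates.
- We obtain the main theorem (Thm. 3.4) by applying the two lemmas in turn. No earlier identifiability result is used.

## 2. Problem setting

We use the model of Xu et al. (2024). For $s\subseteq[n]$, let $V_s=\operatorname{span}\{e_i:i\in s\}\subseteq\mathbb R^n$ be the corresponding *coordinate subspace*. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries.

**Causal variables $C$ and masks $Y$.** The causal variables form a random vector $C\in\mathbb R^n$. The mask is a random vector $Y\in\{0,1\}^n$, which may depend on $C$. It carries the same information as the set $S=\{i:Y_i=1\}$. Let $\mathcal S$ be the family of sets $s$ with $\mathbb P(S=s)>0$.

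**Masked causal variables $Z$.** The target of recovery is the entrywise product $Z=Y\odot C$. For each $s\in\mathcal S$, the law of $Z$ given $S=s$ is assumed to have a Lebesgue density on $V_s$. The support $\mathcal Z$ of $Z$ lies in
$$U=\bigcup_{s\in\mathcal S}V_s .$$

**Observations $X$.** We observe $X=f(Z)$, where $f:\mathcal Z\to\mathbb R^d$ has image $\mathcal X$. A map is *piecewise linear* if its domain is covered by finitely many sets, called *pieces*, on each of which it agrees with an affine map. The pieces may have any shape. This class is closed under restriction and composition.

**Definition 2.1.** A representation $\hat Z$ *identifies $Z$ up to permutation and scaling* if $\hat Z=PDZ$ almost surely, for some permutation matrix $P$ and invertible diagonal matrix $D$.

**Assumption 2.2** (Sufficient support index variability; Lachapelle et al., 2023). For any two distinct indices $i,j\in[n]$, some $s\in\mathcal S$ contains $j$ but not $i$.

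For $n=1$ we take this to mean $\mathcal S=\{\emptyset,\{1\}\}$, as the original proof does; App. B covers the other cases. The assumption says that the origin and the axes are intersections of the subspaces that occur:
$$\bigcap_{s\in\mathcal S}V_s=\{0\},\qquad \bigcap_{s\in\mathcal S:\,j\in s}V_s=\mathbb Re_j\quad(j\in[n]).\tag{1}$$

## 3. Identifiability via Subspaces and Distances

Both theorems concern an encoder $g:\mathcal X\to\mathbb R^n$ and a decoder $\hat f:\mathbb R^n\to\mathbb R^d$ that satisfy perfect reconstruction and a sparsity constraint:
$$\mathbb E\|X-\hat f(g(X))\|^2=0,\tag{2}$$
$$\mathbb E\|g(X)\|_0\le\mathbb E\|Z\|_0.\tag{3}$$
The proofs study the map $v=g\circ f$. The theorems and assumptions are numbered as in Xu et al. (2024).

### 3.1 Linear Mixing Function

**Theorem 3.1** (Linear mixing). *In the model of Sec. 2, let Ass. 2.2 hold. Let $f$ and $g$ be given by linear or affine maps, with $f$ injective on $\mathbb R^n$ and $g$ injective on $f(\mathbb R^n)$. Let $\hat f$ be continuous and injective. If (2) and (3) hold, then there are a permutation matrix $P$ and an invertible diagonal matrix $D$ such that*
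$$\hat f^{-1}(f(z))=g(f(z))=PDz\qquad\text{for all }z\in\mathcal Z.\tag{4}$$
*In particular, $\hat f^{-1}(X)$ identifies $Z$ up to permutation and scaling.*

The proof is in App. A.1. The idea is that an injective affine image of $V_s$ needs at least $|s|$ coordinates, and (3) leaves room for no more. So $v$ maps each $V_s$ onto a coordinate subspace, and by (1) it maps axes onto axes.

### 3.2 Does sparsity suffice for piecewise linear maps?

Knowing $v$ on the axes determines it on $V_s$ when $v$ is affine there. Sparsity does not supply this property, as the following piecewise linear counterpart of Example 3.1 of Xu et al. (2024) shows.

**Example 3.1.** Let $C$ be standard normal in $\mathbb R^2$, let $Y$ be independent of $C$ and uniform on $\{0,1\}^2$, and let $f$ be the identity. The map
$$g(z)=\big(z_1+\max\{0,\min\{z_1,z_2\}\},\;z_2\big)$$
is a piecewise linear homeomorphism of the plane that preserves $\|z\|_0$. With $\hat f=g^{-1}$, both (2) and (3) hold. Yet $g_1$ depends on both variables.

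### 3.3 Piecewise Linear Mixing Function

Gaussianity provides the missing property.

**Assumption 3.2.** $C$ is Gaussian with a positive definite covariance matrix.

**Assumption 3.3.** $Y$ is independent of $C$.

**Theorem 3.4** (Piecewise linear mixing). *In the model of Sec. 2, let Ass. 2.2, 3.2 and 3.3 hold. Let $f$ and $g$ be continuous and piecewise linear, with $f$ injective. Let $\hat f$ be continuous and injective. Suppose that (2) and (3) hold and that, for every $s\in\mathcal S$,*
$$\text{the law of }g(X)\text{ given }S=s\text{ is Gaussian, possibly degenerate.}\tag{5}$$
*Then (4) holds for some permutation matrix $P$ and invertible diagonal matrix $D$. In particular, $\hat f^{-1}(X)$ identifies $Z$ up to permutation and scaling.*

The original statement also asks that $g$ be invertible and that $\hat f$ be piecewise linear. We do not need to assume either.

The proof is in App. A.2. Fix a mask and standardize both Gaussians. Comparing densities shows that $v$ is a rigid motion on each piece, so $v$ cannot increase any distance. The mean distance between two independent samples is the same before and after applying $v$, so no distance decreases either. Hence $v$ is an isometry in these coordinates, and is affine on $V_s$.

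The argument of Sec. 3.1 now applies, because it only needs $v$ to be affine on each $V_s$ separately. This also avoids a difficulty with gluing: a matrix that is injective on $U$ can have determinant zero. An example is the matrix with columns $e_1,e_2,e_1+e_2$ when $U$ is the union of the three axes of $\mathbb R^3$.

## 4. Related Work

The closest work is Xu et al. (2024), to whom both theorems are due. Their sparsity argument builds on Lachapelle et al. (2023). From it we keep the computation of expected sparsity by conditioning on the support. Xu et al. (2026) remove the grouping by masks under a genericity assumption. They first obtain an affine map on each mixture component, then a global affine map, and then a scaled permutation. Lemma A.1 goes directly from the first of these conclusions to the third. Gao and Sick (2026) study a different model of partial observation, with known visibility patterns and temporal data.

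Recovering individual directions by intersecting support subspaces is an established idea in dictionary learning (Aharon et al., 2006; Hillar and Sommer, 2015; see also Squires and Ravikumar, 2026). The second identity in (1) is the *singleton intersection property* of Garfinkle and Hillar (2019). The second half of Lemma A.1 applies this idea to maps that are affine only on each subspace.

Kivva et al. (2022, Lemma D.2) prove that a continuous piecewise affine map preserving a non-degenerate Gaussian is affine. Comparing Gaussian densities on a single piece is their idea. Lemma A.2 allows a degenerate image, and it assumes injectivity, which is available here. Its passage from the pieces to the whole space needs no analysis of how neighbouring pieces meet.

That passage has classical antecedents. Length-preserving maps of Euclidean space do not increase distances (see Busemann, 1964). Our averaging step is a measure-theoretic analogue of the theorem that a non-expansive map of a compact metric space onto itself is an isometry (Freudenthal and Hurewicz, 1936). Klindt et al. (2026, App. E) also pass from orthogonal Jacobians to an isometry and then to an affine map, for Gaussian-preserving $C^1$ diffeomorphisms that minimize a Dirichlet energy.

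## 5. Conclusions and Limitations

The hypotheses of the sparsity principle play separate roles. Gaussianity makes the change of representation affine on each support subspace. Sparsity makes the image of that subspace a coordinate subspace. Variability of the masks then isolates the axes.

Our contribution is the proof, and the scope of the theorems is essentially unchanged. In particular, enforcing (5) requires knowing which samples share a mask. We do not reprove the result of Xu et al. (2026) that dispenses with this information.

## A. Proofs

### A.1 Proof for linear mixing functions (Theorem 3.1)

We begin with the lemma that both theorems share.

**Lemma A.1** (Sparse encodings permute the axes). *Let $Z$ be as in Sec. 2 and let Ass. 2.2 hold. Let $v:U\to\mathbb R^n$ be injective, and affine on each $V_s$ with $s\in\mathcal S$. If $\mathbb E\|v(Z)\|_0\le\mathbb E\|Z\|_0$, then $v(z)=PDz$ on $U$ for a permutation matrix $P$ and an invertible diagonal matrix $D$.*

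*Proof.* For $s\in\mathcal S$, let $t(s)$ be the set of indices $i$ for which $v_i$ is not identically zero on $V_s$. Then $v$ is an injective affine map from $V_s$ into $V_{t(s)}$, so $|t(s)|\ge|s|$.

A nonzero affine function on $V_s$ vanishes only on a null set. Given $S=s$, we therefore have $\|Z\|_0=|s|$ and $\|v(Z)\|_0=|t(s)|$ almost surely. The hypothesis becomes $\mathbb E|t(S)|\le\mathbb E|S|$, which forces $|t(s)|=|s|$ for every $s\in\mathcal S$. Hence
$$v(V_s)=V_{t(s)}\qquad(s\in\mathcal S).$$

Injective maps commute with intersections. By (1), $v$ therefore maps the origin and each axis onto a coordinate subspace, necessarily of the same dimension. Thus $v(0)=0$ and $v(\mathbb Re_j)=\mathbb Re_{\pi(j)}$ for some indices $\pi(j)$. By injectivity, $\pi$ is a permutation and $v(e_j)=d_je_{\pi(j)}$ with $d_j\ne0$. Since $v(0)=0$, the map $v$ is linear on each $V_s$, so $v(z)=\sum_j z_jd_je_{\pi(j)}$ for all $z\in U$. ∎

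**Proof of Theorem 3.1.** The map $v=g\circ f$ is affine and injective on $\mathbb R^n$, so (3) and Lemma A.1 give $v(z)=PDz$ on $U$. By (2), the continuous maps $f$ and $\hat f\circ v$ agree at $Z$ almost surely, hence on its support $\mathcal Z$. Applying $\hat f^{-1}$ gives (4). ∎

### A.2 Proof for piecewise linear mixing functions (Theorem 3.4)

**Lemma A.2** (Gaussian rigidity). *Let $G$ be a non-degenerate Gaussian vector in $\mathbb R^k$, $k\ge1$. Let $u:\mathbb R^k\to\mathbb R^n$ be injective, continuous and piecewise linear. If $u(G)$ is Gaussian, possibly degenerate, then $u$ is affine.*

*Proof.* The support of $u(G)$ is an affine subspace. It contains $u(\mathbb R^k)$, because $u$ is continuous and $G$ has full support. Choosing affine coordinates on $\mathbb R^k$ and on this subspace, we may assume that $u:\mathbb R^k\to\mathbb R^m$ and that $G$ and $u(G)$ are both standard normal. By continuity we may take the pieces to be closed. We keep only those with nonempty interior: their union is closed and dense, so they still cover $\mathbb R^k$.

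*(i) On each piece, $u$ preserves distances.* Write $u(x)=Ax+b$ on a piece $Q$. The matrix $A$ is injective because $u$ is. It is surjective because $u(G)$ has a density and lies in $b+\operatorname{range}A$ with positive probability. So $m=k$. For Borel sets $B\subseteq Q$, injectivity of $u$ gives $\mathbb P(G\in B)=\mathbb P(u(G)\in AB+b)$. By an affine change of variables,
$$e^{-\|x\|^2/2}=|\det A|\;e^{-\|Ax+b\|^2/2}$$
on the interior of $Q$. Taking logarithms and comparing quadratic terms gives $A^\top A=I$.

*(ii) No distance increases.* Fix $x$ and $y$. Let $w$ be the last point of the segment from $x$ to $y$ at which $\|u(w)-u(x)\|\le\|w-x\|$. The pieces are closed and finite in number, so every point near $w$ shares a piece with $w$. If $w\neq y$, then (i) and the triangle inequality would extend the bound past $w$. Hence $\|u(y)-u(x)\|\le\|y-x\|$.

*(iii) No distance decreases.* Let $G'$ be an independent copy of $G$. By (ii),
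$$\|u(G)-u(G')\|\le\|G-G'\|.$$
Each side is the distance between two independent standard normal vectors in $\mathbb R^k$, so the two sides have the same finite mean. They are therefore equal almost surely. By continuity, $\|u(x)-u(y)\|=\|x-y\|$ for all $x,y$.

Finally, $h=u-u(0)$ preserves inner products, by polarization. So the vectors $h(e_i)$ form an orthonormal basis in which $h(x)$ has coordinates $x_i$. Thus $h$ is linear and $u$ is affine. ∎

**Proof of Theorem 3.4.** By Ass. 3.2 and 3.3, the law of $Z$ given $S=s$ is a non-degenerate Gaussian on $V_s$. In particular, $\mathcal Z=U$. The map $v=g\circ f$ is continuous and piecewise linear. By (2) and continuity, $f=\hat f\circ v$ on $\mathcal Z$. So $v=\hat f^{-1}\circ f$, and $v$ is injective because $f$ is.

By (5) and Lemma A.2, $v$ is affine on $V_s$ for every $s\in\mathcal S$, the case $s=\emptyset$ being trivial. By (3) and Lemma A.1, $v(z)=PDz$ on $\mathcal Z$, which is (4). ∎

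## B. Two conventions in the original statements

We have made explicit two conventions that the original proofs use. This appendix shows that they are needed. It plays no part in the proofs above.

**One latent variable.** For $n=1$, the literal form of Ass. 2.2 is vacuous and allows two further cases. If $\mathcal S=\{\emptyset\}$, then $Z=0$ and (3) forces $g(X)=0$, so (4) holds trivially. If $\mathcal S=\{\{1\}\}$, then $v$ is still affine and injective, by hypothesis or by Lemma A.2, but a shift cannot be excluded. For example, with $Z$ standard normal, the maps $f(z)=z$, $g(x)=x+1$ and $\hat f(z)=z-1$ satisfy (2), (3) and (5).

**Injectivity in Theorem 3.1.** The maps must be injective as linear maps, and not merely on the support of the data. To see this, let $\mathcal S=\{\{1\},\{2\}\}$, let $C$ be uniform on $(1,2)\times(3,4)$ and independent of $Y$, and let $f$ be the identity. The singular map $g(x)=(x_1+x_2,0)$ is injective on $\mathcal X$ and satisfies (3). Let $\hat f$ rotate each circle $\|z\|=r$ by an angle that depends continuously on $r$, equal to $0$ for $r\le2$ and to $\pi/2$ for $r\ge3$. Then (2) holds but (4) fails. This issue does not arise in Theorem 3.4, where injectivity of $f$ on $\mathcal Z$ suffices.
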